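# A Short Proof that Low Switching Experiments Approach the Generalized Neyman Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an experiment with $n$ subjects, covariates and two arms. Li, Simchi-Levi and Zhao (2024) showed that a few policy updates and a cross-fitted AIPW estimator give an unbiased estimate of the average treatment effect with nearly optimal variance. Their finite-sample bound needs neither overlap nor bounded variances. We give a short proof for the same design and estimator, at the same rates. One martingale decomposition gives unbiasedness and all the orthogonality that is needed. Completing a square then bounds the loss from misallocation by a weighted regression error, of the same form as the loss from estimating the means, so one estimate controls both. The resulting bound has explicit constants and allows general batch lengths. We also give brief proofs of the guarantee without covariates and of the variance lower bound.

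## 1. Introduction

### 1.1. Background

The precision of a randomized trial depends on how subjects are divided between the arms. Neyman (1934) showed that the best shares are proportional to the standard deviations of the outcomes. With covariates, applying this rule at each covariate value leads to a variance $V^*$, called the generalized Neyman bound.

The standard deviations must usually be learned during the trial, which is delicate when they are very different. If one arm is a thousand times less noisy than the other, it should receive about one subject in a thousand. Little data is then available to learn about it, and its errors enter the estimator with large weights. The main theorem of Li, Simchi-Levi and Zhao (2024, Theorem 3; hereafter LSZ) says that $V^*$ can still be approached, uniformly over such instances.

**Theorem (informal).** Suppose that mean and standard deviation functions can be learned from $m$ observations with squared errors of order $m^{-\alpha}$ and $m^{-\beta}$. Then an experiment with $O(\log n)$ batches yields an unbiased estimator with variance at most $(1+\widetilde O(n^{-\min(\alpha,\beta)}))V^*$.

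The original proof treats the estimation of the means, the choice of propensities and their interaction as three problems. We ask:

*Can one regression bound account for the whole excess variance?*

We show that it can. Section 2 fixes notation. Section 3 introduces the key inequality without covariates, and Section 4 gives the main theorem and the lower bound. Section 5 concludes. The complete proof of the main theorem is in Appendices A.1–A.4.

### 1.2. Literature Review

**Adaptive experimental design.** Hahn, Hirano and Karlan (2011) and Kato et al. (2020) study the asymptotic efficiency of adaptive allocation, and Zhao (2023) studies Neyman allocation in a few stages. Dai, Gradu and Harshaw (2023) and Noarov et al. (2025) bound the regret for fixed potential outcomes. The bound of Neopane, Ramdas and Singh (2025), for a model without covariates, grows as the optimal propensity nears zero or one. Fan, Wang and Wei (2025) allow nonparametric means, with constant residual variances. Li and Simchi-Levi (2026) treat several arms and more general estimands and prove a matching rate lower bound, in a formulation that imposes positivity. The only earlier proof we know of the statement without overlap is that of LSZ.

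**Doubly robust estimation.** The martingale structure of the augmented inverse probability weighted (AIPW) estimator under adaptive sampling is well known (Kato et al. 2020). Cross-fitting is developed in Chernozhukov et al. (2018), and Li and Owen (2023) split batched experiments into separately run folds.

**Efficiency bounds.** Hahn (1998) gives the bound for a fixed propensity. Armstrong (2022) shows that the submodel that is least favorable for Neyman allocation carries the same information under every design. Our lower bound applies his idea at finite $n$.

### 1.3. Technical Difficulties and Contribution

**Three martingale differences per subject.** LSZ introduce an intermediate estimator, compute its variance, prove unbiasedness separately, and check in six cases that a cross term vanishes. We reveal the other fold first, and then each subject's covariate, assignment and outcome in turn. This replaces their Lemmas 3–5 and the orthogonality calculation in their Lemma 6.

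**One estimate for both losses.** The estimated standard deviation can be used as a control variate, just as the estimated mean is. Both losses then take the form $\int(\widehat f-f)^2/p$. The separate analyses in their Lemmas 6 and 7 become one, and the truncation of the propensity needs no case distinction.

**What we keep.** Three ideas come from LSZ. Each standard deviation function varies by a bounded factor, forced exploration gives a rough estimate that permits a finer one, and an arm's small variance offsets its small propensity. Here these ideas reduce to the triangle inequality and a bound on one number per arm and batch. We use no lemma of LSZ. The only outside result needed for the main theorem is the Chernoff bound for a binomial variable.

## 2. Problem Formulation

The triples $(X_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are i.i.d., where $n\ge3$ and $X_i\sim P_X$ takes values in a compact set $\mathcal X$. Given $X_i=x$, the outcome $Y_i(w)$ has mean $\mu_w(x)$ and standard deviation $\sigma_w(x)$. A *non-anticipating* design draws $W_i\in\{0,1\}$ with a probability determined by $X_i$ and the earlier observations. It then observes $Y_i=Y_i(W_i)$.

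All integrals, and the $L^2$ norm $\|\cdot\|$, refer to $P_X$. Put
$$
\epsilon_w=2w-1,\qquad \Delta=\mu_1-\mu_0,\qquad s=\sigma_0+\sigma_1 .
$$
The average treatment effect and the generalized Neyman bound are
$$
\tau=\int\Delta,\qquad V^*=\frac vn,\qquad\text{where } v=\|s\|^2+\|\Delta-\tau\|^2 .
$$
In particular $\|\sigma_w\|\le\sqrt v$. For positive probabilities $p=(p_0,p_1)$ with sum one, define the *allocation loss*
$$
r(p)=\sum_w\frac{\sigma_w^2}{p_w}-s^2 .
$$
The notation $\widetilde O$ hides powers of $\log n$.

## 3. A Warm-up: The Experiment without Covariates

In this section $\mathcal X$ is a single point, so $V^*=s^2/n$.

### 3.1. Allocation Loss as a Regression Error

Given estimates $\widehat\sigma_0,\widehat\sigma_1\ge0$ and a threshold $\eta\in(0,1]$, LSZ assign treatment by the rule
$$
\widetilde\sigma_w=\max\{\widehat\sigma_w,\eta\widehat\sigma_{1-w}\},\qquad t=\widetilde\sigma_0+\widetilde\sigma_1,\qquad p_w=\widetilde\sigma_w/t, \tag{1}
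$$
with $p_w=1/2$ if $t=0$. Each $\widetilde\sigma_w$ lies between $\eta\max\{\widehat\sigma_0,\widehat\sigma_1\}$ and $\max\{\widehat\sigma_0,\widehat\sigma_1\}$. Therefore
$$
t\le2\max\{\widehat\sigma_0,\widehat\sigma_1\},\qquad p_w\ge\eta/2. \tag{2}
$$

The loss $r(p)$ is the variance of $\sigma_W/p_W$ when $W\sim p$. Since $\widetilde\sigma_W/p_W=t$ is constant, subtracting it leaves this variance unchanged. This gives the following inequality.

**Lemma 1.** *The rule (1) satisfies*
$$
r(p)\le2\sum_w\frac{(\widehat\sigma_w-\sigma_w)^2}{p_w}+2\eta t^2 .
$$

The lemma suggests why overlap is unnecessary. A batch of length $\gamma$ estimates $\sigma_w$ with squared error about $\sigma_w^2/(\gamma p_w)$. After weighting, this is $(\sigma_w/p_w)^2/\gamma$. It is of order $s^2/\gamma$ whenever $p_w$ is at least a constant fraction of the Neyman share $\sigma_w/s$, however small that share is.

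### 3.2. The Design and Its Guarantee

**Algorithm 1 (LSZ).** Let batch $k\le K$ end at subject $\lceil n^{k/K}(\log n)^{1-k/K}\rceil$, and call its length $\gamma_k$. Start with $\widehat\sigma_0=\widehat\sigma_1=0$. In batch $k$:

1. Compute $p_k=(p_{k,0},p_{k,1})$ from (1) with $\eta=\gamma_1/\gamma_k$.
2. Round the numbers $\gamma_kp_{k,w}$ to integers $m_{k,w}$ with sum $\gamma_k$. Divide the batch at random into arms of these sizes.
3. Record each arm's sample mean $\overline Y_{k,w}$, and replace $\widehat\sigma_w$ by its sample standard deviation.

Output $\widehat\tau=\sum_k(\gamma_k/n)(\overline Y_{k,1}-\overline Y_{k,0})$.

This output is also the AIPW estimator with propensities $m_{k,w}/\gamma_k$, because the fitted means cancel within each batch.

**Theorem 1 (LSZ, Theorem 1).** *Suppose, as in their proof, that $\mathbb E e^{\lambda(Y(w)-\mu_w)}\le e^{\nu^2\lambda^2\sigma_w^2}$ for all real $\lambda$. There are $c,C,n_0>0$, depending only on $\nu$, such that for $n\ge n_0$ and $K\le c\log n$ the output of Algorithm 1 is unbiased and*
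$$
\operatorname{Var}\widehat\tau\le\Big(1+CK\Big(\frac{\log n}{n}\Big)^{1-1/K}\Big)V^* .
$$

## 4. The Experiment with Covariates

Following LSZ, assume that $|\mu_w|\le M$, that $\sigma_w\ge\underline\sigma>0$, and that $\sigma_w$ is $L$-Lipschitz. No bound on the size of $\sigma_w$ or on the ratio $\sigma_1/\sigma_0$ is assumed.

Call a function $f\ge0$ *$\kappa$-flat* if $f(x)\le\kappa f(y)$ for all $x,y$. Sums, maxima and nonnegative multiples of $\kappa$-flat functions are $\kappa$-flat. Every $\kappa$-flat function satisfies
$$
\|f\|/\kappa\le f\le\kappa\|f\|. \tag{3}
$$
Fix $\kappa\ge1+L\operatorname{diam}(\mathcal X)/\underline\sigma$, so that both $\sigma_w$ are $\kappa$-flat. This is our only use of the Lipschitz condition.

### 4.1. Approaching the Generalized Neyman Bound

**Assumption 1 (regression oracle).** There are $\alpha,\beta\in(0,1]$, $C_0\ge3$, and an oracle that maps samples to pairs of functions $(\widehat\mu,\widehat\sigma)$, with two properties.

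(i) Suppose the input consists of $m\ge C_0\log n$ i.i.d. pairs $(X,Y)$, where $X\sim Q$ and $Y$ given $X$ follows arm $w$. Then, with probability at least $1-n^{-3}$,
$$
\|\widehat\mu-\mu_w\|_{L^2(Q)}^2\le\frac{C_0\log n}{m^\alpha}\sup\sigma_w^2,\qquad
\|\widehat\sigma-\sigma_w\|_{L^2(Q)}^2\le\frac{C_0\log n}{m^\beta}\sup\sigma_w^2 .
$$

(ii) For every input, $|\widehat\mu|\le M$ and $\widehat\sigma$ is $\kappa$-flat.

Part (i) is the oracle assumption of LSZ, with a larger failure probability allowed. Part (ii) holds whenever the oracle's outputs lie in the model class. LSZ do not list it in their assumption, but their proof relies on it. Section 4.3 shows that it can always be arranged and cannot simply be omitted.

**Algorithm 2 (LSZ).** Take batch lengths $\gamma_1\le\dots\le\gamma_K$ with sum $n$. Divide each batch in advance, as evenly as possible, between folds $G_1$ and $G_2$. Run each fold on its own data, starting from $\widehat\sigma_{0,w}=0$. In batch $k$:

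1. Apply (1) pointwise to $\widehat\sigma_{k-1,0},\widehat\sigma_{k-1,1}$ with $\eta=\gamma_1/\gamma_k$, obtaining functions $p_{k,w}$ and $t_k$.
2. Assign each subject $i$ independently to arm $w$ with probability $p_{k,w}(X_i)$.
3. Give the batch's observations from arm $w$ to the oracle, obtaining $(\widehat\mu_{k,w},\widehat\sigma_{k,w})$.

For subject $i$, let $\pi_i=(\pi_{i,0},\pi_{i,1})$ be the pair of assignment functions used. Let $f_{i,w}$ be the final mean estimate $\widehat\mu_{K,w}$ of the fold that does not contain $i$. The cross-fitted AIPW estimator is
$$
\widehat\tau=\frac1n\sum_{i=1}^n\psi_i,\qquad
\psi_i=f_{i,1}(X_i)-f_{i,0}(X_i)+\epsilon_{W_i}\frac{Y_i-f_{i,W_i}(X_i)}{\pi_{i,W_i}(X_i)} .
$$

**Lemma 2.** *The estimator $\widehat\tau$ is unbiased, and*
$$
n^2\operatorname{Var}\widehat\tau\le nv+\sum_{i=1}^n\mathbb E D_i,\qquad\text{where } D_i=\int r(\pi_i)+2\sum_w\int\frac{(f_{i,w}-\mu_w)^2}{\pi_{i,w}} .
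$$

By Lemma 1, both parts of $D_i$ are controlled by weighted regression errors. The next lemma bounds all of these at once. Put $\Lambda=6\kappa^4C_0\log n$.

**Lemma 3.** *Suppose $\gamma_1^\beta\ge8\Lambda$. With probability at least $1-n^{-2}$, the following hold in both folds, for all $k$ and $w$, and for every rule $p$ used in any batch of either fold:*
$$
t_k\le3\kappa\sqrt v,\qquad
\int\frac{(\widehat\sigma_{k,w}-\sigma_w)^2}{p_w}\le\frac{36\kappa^4\Lambda v}{\gamma_k^\beta},\qquad
\int\frac{(\widehat\mu_{k,w}-\mu_w)^2}{p_w}\le\frac{36\kappa^4\Lambda v}{\gamma_k^\alpha}.
$$

It remains to choose the batch lengths. Let $S_k=1+\beta+\dots+\beta^{k-1}$. The schedule of LSZ can be written as
$$
\gamma_k=u^{S_k}\log n,\qquad\text{where $u$ solves }\sum_{k=1}^Ku^{S_k}\log n=n. \tag{4}
$$
To obtain integers, round down and add one to the last few batches to restore the sum.

**Theorem 2 (main theorem; LSZ, Theorem 3).** *Under Assumption 1, the estimator $\widehat\tau$ is unbiased and has the following guarantees.*

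*(a) For any nondecreasing schedule with $\gamma_1^\beta\ge8\Lambda$,*
$$
\frac{\operatorname{Var}\widehat\tau}{V^*}\le1+144\kappa^4\Lambda\Big(\frac1{\gamma_K^\alpha}+\frac1n\sum_{k=2}^K\frac{\gamma_k}{\gamma_{k-1}^\beta}\Big)+\frac{18\kappa^2K\gamma_1+1+4M^2/\underline\sigma^2}{n}.
$$

*(b) There are $c,C,n_0>0$, depending only on $C_0,\kappa,\beta$ and $M/\underline\sigma$, such that for $n\ge n_0$ and $K\le c\log n$ the schedule (4) gives*
$$
\frac{\operatorname{Var}\widehat\tau}{V^*}\le1+C\Big(\frac Kn\Big)^{\alpha}\log n+CKn^{-1+1/S_K}(\log n)^{2-\beta-1/S_K}.
$$
*Thus $\operatorname{Var}\widehat\tau\le\big(1+\widetilde O(n^{-\alpha})+\widetilde O(Kn^{-1+1/S_K})\big)V^*$. If also $K\ge\log n/\log\log n$, then*
$$
\operatorname{Var}\widehat\tau\le\big(1+\widetilde O(n^{-\min(\alpha,\beta)})\big)V^* .
$$

Part (b) covers both regimes in LSZ: fixed $K$ with $n$ large, and logarithmically many batches. Its constants do not depend on $K$.

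### 4.2. Optimality of the Benchmark

As in the proof given by LSZ, the lower bound concerns Gaussian outcomes. Fix such an instance. By a *neighborhood* of it we mean, for some $\delta>0$, all Gaussian instances with the same $\sigma_w$, with means uniformly within $\delta$ of $\mu_w$, and with a covariate density relative to $P_X$ uniformly within $\delta$ of one. Define the ideal AIPW estimator
$$
\widehat\tau^*=\frac1n\sum_{i=1}^n\Big(\Delta(X_i)+\epsilon_{W_i}\frac{Y_i-\mu_{W_i}(X_i)}{p^*_{W_i}(X_i)}\Big),\qquad p_w^*=\frac{\sigma_w}{s}.
$$

**Theorem 3 (LSZ, Theorem 4).** *Take any non-anticipating design and any estimator $T$ that is unbiased on a neighborhood of the instance. Then*
$$
\operatorname{Var}T=V^*+\mathbb E(T-\widehat\tau^*)^2 .
$$
*Hence $\operatorname{Var}T\ge V^*$, with equality exactly when $T=\widehat\tau^*$ almost surely. In that case the average propensity $\overline p(x)=n^{-1}\sum_i\mathbb P(W_i=1\mid X_i=x)$ equals $p_1^*(x)$ almost everywhere.*

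Equality determines only the average propensity. For example, with no covariates, equal variances and even $n$, alternating the arms and taking the difference in means attains $V^*$.

### 4.3. Why the Range of the Oracle Matters

**Proposition 1.** *(a) Suppose an oracle satisfies Assumption 1(i) with failure probability $n^{-4}$, as in LSZ. Then it can be clipped to satisfy all of Assumption 1, with the same $\alpha$ and $\beta$, with $\kappa^2$ in place of $\kappa$, and with a larger $C_0$.*

*(b) If flatness of $\widehat\sigma$ is omitted from Assumption 1, the conclusion of Theorem 2(b) can fail.*

## 5. Concluding Remarks

Apart from the cost of forced exploration, the excess variance of the low switching experiment is bounded by regression errors weighted by inverse propensities. A rarely used arm incurs at most two factors of its inverse propensity, one from its sample size and one from its weight. Its own variance cancels both. We have not revisited the second-order minimax bound or the central limit theorem of LSZ (their Theorems 2 and 5), and neither is used here.

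## Appendix

### A.1. Proof of Lemma 1

Expanding the square shows that, for every real $z$,
$$
\sum_w\frac{(\sigma_w-zp_w)^2}{p_w}=r(p)+(s-z)^2. \tag{5}
$$
The case $z=s$ is the familiar expression of the loss as a square (see, e.g., Yamin 2026). We take $z=t$. With $\delta_w=\widetilde\sigma_w-\widehat\sigma_w$, this gives
$$
r(p)\le\sum_w\frac{(\sigma_w-\widetilde\sigma_w)^2}{p_w}\le2\sum_w\frac{(\sigma_w-\widehat\sigma_w)^2}{p_w}+2\sum_w\frac{\delta_w^2}{p_w}.
$$
By (1), $0\le\delta_w\le tp_w$ and $\delta_w\le\eta\widehat\sigma_{1-w}$. Hence the last sum is at most $\eta t(\widehat\sigma_0+\widehat\sigma_1)\le\eta t^2$. ∎

### A.2. Proof of Lemma 2

For subject $i$, write $d_w=\mu_w-f_{i,w}$, $p=\pi_i$ and $W=W_i$, and evaluate all functions at $X_i$. Then
$$
\psi_i-\tau=\underbrace{\Delta-\tau}_{\zeta_i^X}+\underbrace{\epsilon_W\frac{d_W}{p_W}-(d_1-d_0)}_{\zeta_i^W}+\underbrace{\epsilon_W\frac{Y_i-\mu_W}{p_W}}_{\zeta_i^Y}.
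$$
These terms are square integrable, by (2) and the bound $|d_w|\le2M$.

The two folds are independent. Fix a fold $G_g$ and reveal all the data of the other fold first. Then go through $G_g$ in order, revealing $X_i$, then $W_i$, then $Y_i$. Each of $\zeta_i^X,\zeta_i^W,\zeta_i^Y$ is known after the corresponding step and has conditional mean zero before it. This proves unbiasedness. As martingale differences, the terms of $G_g$ are orthogonal to one another and to every square-integrable function of the other fold.

Put $A_g=\sum_{i\in G_g}(\zeta_i^X+\zeta_i^Y)$ and $B_g=\sum_{i\in G_g}\zeta_i^W$. Since $A_g$ depends only on fold $G_g$, the only pair among $A_1,A_2,B_1,B_2$ that can be correlated is $B_1,B_2$. Therefore
$$
n^2\operatorname{Var}\widehat\tau=\sum_i\mathbb E\big[(\zeta_i^X)^2+(\zeta_i^Y)^2\big]+\mathbb E(B_1+B_2)^2, \tag{6}
$$
and the last term is at most $2\mathbb EB_1^2+2\mathbb EB_2^2=2\sum_i\mathbb E(\zeta_i^W)^2$.

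Finally, $X_i$ is independent of the functions $p$ and $d_w$, and a variance is at most a second moment. So
$$
\mathbb E\big[(\zeta_i^X)^2+(\zeta_i^Y)^2\big]=v+\mathbb E\int r(p),\qquad
\mathbb E(\zeta_i^W)^2\le\mathbb E\sum_w\int\frac{d_w^2}{p_w}. \tag{7}
$$
Substituting (7) into (6) proves the lemma. ∎

### A.3. Proof of Lemma 3

In each fold put $q_{k,w}=\inf_xp_{k,w}(x)$. By (2), $\gamma_kq_{k,w}\ge\gamma_1/2$. The hypothesis gives $\gamma_1\ge48C_0\log n\ge144\log n$.

**Step 1: apply the oracle.** Fix a fold, a batch $k$ and an arm $w$, and condition on the earlier batches. The arm's sample size $m$ is binomial, with $\mathbb Em\ge\gamma_kq_{k,w}/3\ge\gamma_1/6$. The Chernoff bound states that $\mathbb P(m<\mathbb Em/2)\le e^{-\mathbb Em/8}$. So, except with probability $n^{-3}$,
$$
m\ge\gamma_kq_{k,w}/6\ge C_0\log n .
$$

Given $m$, the arm's observations are i.i.d. with covariate law $Q$, where $dQ/dP_X=p_{k,w}/\int p_{k,w}$. The function $p_{k,w}$ is either constant or a ratio of positive $\kappa$-flat functions, so this density is at least $\kappa^{-2}$. Also $\sup\sigma_w\le\kappa\|\sigma_w\|$ by (3). Except with a further probability $n^{-3}$, Assumption 1(i) therefore gives
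$$
\|\widehat\sigma_{k,w}-\sigma_w\|^2\le\frac{\Lambda\|\sigma_w\|^2}{(\gamma_kq_{k,w})^\beta},\qquad
\|\widehat\mu_{k,w}-\mu_w\|^2\le\frac{\Lambda\|\sigma_w\|^2}{(\gamma_kq_{k,w})^\alpha}. \tag{8}
$$
(The appendix of LSZ first keeps each observation with probability $q_{k,w}/p_{k,w}(X_i)$. The same argument covers that variant, with $Q=P_X$.)

There are $4K$ choices of fold, batch and arm, and $8K\le K\gamma_1\le n$. So (8) holds for all of them except with probability $8Kn^{-3}\le n^{-2}$.

**Step 2: cancel the weights.** Assume (8). Since $\Lambda(\gamma_1/2)^{-\beta}\le1/4$, we have $\|\widehat\sigma_{k,w}-\sigma_w\|\le\|\sigma_w\|/2$. The triangle inequality and (3) give
$$
\frac{\|\sigma_w\|}{2\kappa}\le\widehat\sigma_{k,w}\le\frac{3\kappa\sqrt v}{2}.
$$
By (1) and (2), every batch $j\ge2$ of either fold then satisfies
$$
t_j\le3\kappa\sqrt v,\qquad \frac{\|\sigma_w\|}{q_{j,w}}\le6\kappa^2\sqrt v. \tag{9}
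$$
This also holds for $j=1$, where $t_1=0$ and $q_{1,w}=1/2$.

Now let $p$ be any rule used in the experiment. Since $q_{k,w}^{\beta}\ge q_{k,w}$, (8) and two applications of (9) give
$$
\int\frac{(\widehat\sigma_{k,w}-\sigma_w)^2}{p_w}\le\frac{\Lambda}{\gamma_k^\beta}\cdot\frac{\|\sigma_w\|}{q_{k,w}}\cdot\frac{\|\sigma_w\|}{\inf p_w}\le\frac{36\kappa^4\Lambda v}{\gamma_k^\beta}.
$$
The same line, with $\alpha$ in place of $\beta$, bounds the weighted error of $\widehat\mu_{k,w}$. ∎

### A.4. Proof of Theorem 2

Unbiasedness is part of Lemma 2.

**(a)** Let subject $i$ belong to batch $k$. On the event of Lemma 3, Lemma 1 gives
$$
\frac{D_i}{v}\le144\kappa^4\Lambda\big(\gamma_K^{-\alpha}+\gamma_{k-1}^{-\beta}\big)+18\kappa^2\frac{\gamma_1}{\gamma_k}.
$$
For $k=1$ this holds without the term $\gamma_{k-1}^{-\beta}$, because $r(\tfrac12,\tfrac12)=(\sigma_1-\sigma_0)^2\le s^2$.

Off that event, (2) gives $\pi_{i,w}\ge1/n$, so $D_i\le n(v+16M^2)$. The failure event thus contributes at most $v+16M^2$ to $\sum_i\mathbb ED_i$. Insert these bounds into Lemma 2, divide by $nv$, and use $v\ge4\underline\sigma^2$.

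**(b)** Write $\ell=\log n$, and take $n$ large enough that $K\ell\le\sqrt n$. Then $u\ge1$, and the last term of the sum in (4) lies between $n/K$ and $n$. Hence
$$
n^{1/(2S_K)}\le u\le(n/\ell)^{1/S_K}.
$$
Rounding keeps the batch lengths nondecreasing and changes each by a factor of at most two.

We check the hypothesis of (a). If $\beta<1$, then $u\ge n^{(1-\beta)/2}$, so $\gamma_1^\beta\ge8\Lambda$ for large $n$. If $\beta=1$, then $S_K=K$ and $u\ge e^{1/(2c)}$, so $\gamma_1\ge8\Lambda$ when $c$ is small enough.

Since $S_k-\beta S_{k-1}=1$, we have
$$
\gamma_k\gamma_{k-1}^{-\beta}\le4\ell^{1-\beta}u,\qquad\gamma_1\le2\ell u,\qquad\gamma_K\ge n/K .
$$
Substituting these into (a) proves the first bound. Finally,
$$
\frac1{S_K}=1-\beta+\frac{\beta^K}{S_K}\le1-\beta+\frac1K ,
$$
so $n^{-1+1/S_K}\le n^{-\beta}\log n$ when $K\ge\log n/\log\log n$. ∎

### A.5. Proof of Theorem 1

We first check that the sample standard deviation is an oracle with $\beta=1$. This is trivial if $\sigma_w=0$. Otherwise, let $Z_1,\dots,Z_m$ be standardized outcomes from arm $w$, with $m\ge2$. By the Hoeffding and Bernstein inequalities (Vershynin 2018, Sections 2.6–2.8), each of $|\overline Z|$ and $|\overline{Z^2}-1|$ exceeds $x\in(0,1]$ with probability at most $2e^{-c_\nu mx^2}$, where $c_\nu>0$ depends only on $\nu$. If neither exceeds $x$, then
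$$
\Big|\frac{\widehat\sigma_w}{\sigma_w}-1\Big|\le\Big|\frac{\widehat\sigma_w^2}{\sigma_w^2}-1\Big|=\Big|\frac m{m-1}\big(\overline{Z^2}-\overline Z^{\,2}\big)-1\Big|\le4x+\frac2m .
$$
Taking $x^2$ to be a large multiple of $(\log n)/m$ gives the bound on $\widehat\sigma$ in Assumption 1(i), with $C_0$ depending only on $\nu$.

Put $\kappa=1$, $\ell=\log n$ and $u=(n/\ell)^{1/K}\ge e^{1/(2c)}$. For small $c$, the lengths $\gamma_k$ are nondecreasing, each is within a factor of two of $\ell u^k$, and $\gamma_1\ge8\Lambda$. Since $m_{k,w}\ge\gamma_kp_{k,w}/2\ge\gamma_1/4$, the first inequality in (8) holds for all $k$ and $w$ except with probability $n^{-2}$. Step 2 of A.3 and the summation in A.4, with the terms involving the means deleted, give
$$
\sum_k\gamma_k\mathbb E\,r(p_k)=O(K\ell u)\,s^2 .
$$

Let $p'_{k,w}=m_{k,w}/\gamma_k$. Given the earlier batches, $\overline Y_{k,1}-\overline Y_{k,0}$ has mean $\tau$ and variance $(s^2+r(p'_k))/\gamma_k$. So $\widehat\tau$ is unbiased and
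$$
n^2\operatorname{Var}\widehat\tau=ns^2+\sum_k\gamma_k\mathbb E\,r(p'_k).
$$
We have $p'_{k,w}\ge p_{k,w}/2$ and $|p'_{k,w}-p_{k,w}|\le1/\gamma_k\le p'_{k,w}$. Identity (5) with $z=s$ therefore gives $r(p'_k)\le4r(p_k)+4s^2/\gamma_k$, and the theorem follows. ∎

### A.6. Proof of Theorem 3

We may assume $\operatorname{Var}T<\infty$, since otherwise both sides are infinite. Put
$$
h=\Delta-\tau,\qquad \xi_i=\epsilon_{W_i}\frac{Y_i-\mu_{W_i}(X_i)}{\sigma_{W_i}(X_i)} .
$$
Given the past, $X_i$ and $W_i$, the variable $\xi_i$ is standard normal. So the pairs $(X_i,\xi_i)$ are i.i.d. under every design. Consequently
$$
Z=\sum_i\big(h(X_i)+s(X_i)\xi_i\big)=n(\widehat\tau^*-\tau)\qquad\text{satisfies}\qquad\mathbb EZ^2=nv .
$$

Following Armstrong (2022), give the covariates density $1+\theta h$ relative to $P_X$, and replace $\mu_w$ by $\mu_w+\theta\epsilon_w\sigma_ws$. For small $\theta$ this instance lies in the neighborhood. Its treatment effect is
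$$
\tau_\theta=\int(1+\theta h)(\Delta+\theta s^2)=\tau+\theta v+O(\theta^2).
$$
The assignment probabilities cancel from the likelihood ratio, which is
$$
R_\theta=\prod_i\big(1+\theta h(X_i)\big)\exp\big(\theta s(X_i)\xi_i-\theta^2s(X_i)^2/2\big).
$$
As $\theta\to0$, $(R_\theta-1)/\theta\to Z$ in $L^2$. Indeed, $h$ and $s$ are bounded, so the quotient is dominated by $C\exp(C\sum_i|\xi_i|)$ for some $C$ independent of $\theta$.

Unbiasedness gives $\mathbb E[(T-\tau)(R_\theta-1)]=\tau_\theta-\tau$, and hence $\mathbb E[(T-\tau)Z]=v$. Therefore
$$
\mathbb E(T-\widehat\tau^*)^2=\operatorname{Var}T-\frac{2v}n+\frac vn=\operatorname{Var}T-V^* .
$$

Now suppose $T=\widehat\tau^*$ almost surely. Starting from the original instance, replace only $\mu_1$ by $\mu_1+\theta\varphi$, where $\varphi$ is bounded. The new law of the data is equivalent to the old one, so $T$ still equals the fixed statistic $\widehat\tau^*$. For small $\theta\ne0$, unbiasedness reads
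$$
\mathbb E_\theta\Big[\frac1n\sum_i\frac{W_i\varphi(X_i)}{p_1^*(X_i)}\Big]=\int\varphi .
$$
The expression in brackets is bounded, and the laws converge in total variation as $\theta\to0$. Thus $\int\varphi\,\overline p/p_1^*=\int\varphi$ for every bounded $\varphi$, which gives $\overline p=p_1^*$ almost everywhere. ∎

### A.7. Proof of Proposition 1

**(a)** If $m<2$, return zero functions. Otherwise run the given oracle on the first $\lceil m/2\rceil$ observations. Clip $\widehat\mu$ to $[-M,M]$, which cannot increase its error. Let $H$ be a median of the values of $\widehat\sigma$ at the remaining covariates, and clip $\widehat\sigma$ to $J=[H/\kappa,\kappa H]$. The result is $\kappa^2$-flat.

Let $\rho$ be the oracle's bound on $\|\widehat\sigma-\sigma_w\|_{L^2(Q)}$, and suppose this bound holds. By Markov's inequality, $Q(|\widehat\sigma-\sigma_w|>2\rho)\le1/4$. By Hoeffding's inequality, more than half of the remaining covariates satisfy $|\widehat\sigma-\sigma_w|\le2\rho$, except with probability $e^{-\lfloor m/2\rfloor/8}$. In that case $H$ is within $2\rho$ of some $H_0\in[\inf\sigma_w,\sup\sigma_w]$.

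Every value of $\sigma_w$ lies in $[H_0/\kappa,\kappa H_0]$, and so is within $2\kappa\rho$ of $J$. Since clipping is 1-Lipschitz, the clipped estimate has $L^2(Q)$ error at most $(1+2\kappa)\rho$. For a large enough new $C_0$, the total failure probability is at most $2n^{-4}\le n^{-3}$.

**(b)** Take $\mathcal X=[0,1]$ and Gaussian outcomes with constant means and variances. Let the oracle return the clipped sample mean and the sample standard deviation, but set the latter to zero on $[0,\min_jX_j)$. For any $Q$, this interval has mass greater than $y$ with probability at most $(1-y)^m$. Together with the concentration bounds in A.5, this shows that Assumption 1(i) holds with $\alpha=\beta=1$, even with failure probability $n^{-4}$.

Let $P_X$ be uniform, let both arms be $N(0,1)$, and let $K=2$. Then $\gamma_1\asymp\sqrt{n\log n}$ and $\gamma_2\sim n$. In each fold, both arms have at least two observations in the first batch, except with probability exponentially small in $\gamma_1$. Between the smallest covariates of the two arms, exactly one estimate vanishes, so $r(p_2)\ge\gamma_2/\gamma_1-4$ there.

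This interval contains the gap between the fold's two smallest first-batch covariates, whose expected length is at least $1/\gamma_1$. Since $r\ge0$ everywhere, (6) and (7) give
$$
\frac{\operatorname{Var}\widehat\tau}{V^*}-1\gtrsim\frac{\gamma_2}{\gamma_1^2}\asymp\frac1{\log n},
$$
whereas Theorem 2(b) would give $\widetilde O(n^{-1/2})$. ∎
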